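# An Analysis of Iterated Linear Forecasting Models: Instance Normalisation Makes Them Turing Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear forecasting models are commonly wrapped in instance normalisation. Toner & Darlow (2024) showed that the result is a weakly constrained linear regression with one extra feature, the standard deviation of the context. In this paper we ask what that feature can do when the model is fed its own forecasts. We show that it suffices for universal computation. We first prove that the seasonal components of such a forecast can be made to follow, to leading order, any Lotka–Volterra system with rational coefficients. We then construct a single model with rational weights for which it is undecidable, and in fact $\Sigma^0_2$-complete, whether the forecasts from a given integer context stay bounded. A variant tolerates both the stabilising constant used in practice and the rounding of every forecast to an integer. Without the standard deviation the same questions are decidable.

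## 1 Introduction

Linear models are among the standard baselines for time series forecasting (Zeng et al., 2023; Li et al., 2023; Xu et al., 2023). Several of them standardise each context before the linear layer and undo the standardisation afterwards (Kim et al., 2022). Toner & Darlow (2024) proved that the functions obtained in this way are exactly

$$f(\vec x)=\tilde A\vec x+\vec b\,\sigma(\vec x),\tag{1}$$

where each row of $\tilde A$ sums to one and $\sigma(\vec x)$ is the standard deviation of the context. They concluded that these models differ very little from linear regression. For the purpose of fitting this is so, since $\sigma(\vec x)$ is just another column of the design matrix.

**Iterated forecasts.** The classical way to forecast beyond a model's horizon is to append its output to the series and apply it again. For linear regression this produces only sums of polynomials times exponentials and sinusoids, and one can test whether the forecast will diverge. In (1), however, the extra feature is recomputed from the model's own output. Is there still such a test?

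There is reason to expect one. The model has a single scalar nonlinearity, which cannot be chosen. It is analytic at every non-constant context and treats all positions in the context alike.

**Outline and Contributions.** We show that no such test exists. Our contributions are:

1. A proof that the linear weights in (1) can be chosen to produce any Lotka–Volterra interaction with rational coefficients between the seasonal components of a forecast (Theorem 3.3).
2. A simulation of any counter machine by a model of the form (1), for every horizon, including a version which tolerates bounded errors in every forecast (Theorem 3.6).
3. The exact degree of unsolvability of deciding whether the forecasts of one fixed model stay bounded (Corollary 3.7).

## 2 Related Work

Toner & Darlow (2024) characterised the model classes we study. **Linear**, **DLinear**, **NLinear** and **FITS** are affine maps. **RLinear**, **Linear+IN** and **DLinear+IN** each have the class (1). So does **FITS+IN** without its low-pass filter, when the context length $L$ and horizon $T$ are even and $L\ge T-2$. They do not consider iteration.

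Ni et al. (2024) showed that stacking $O(n)$ linear and layer normalisation layers suffices to classify $n$ samples with arbitrary labels. This is the closest result we know on the power of normalisation alone. It concerns finite data sets and uses different weights in each layer.

Siegelmann & Sontag (1995) simulated Turing machines by recurrent networks, and Blondel et al. (2001) proved that stability of saturated linear systems is undecidable. These constructions use many separately wired nonlinearities with exactly flat pieces. Neither feature is available in (1).

Andrade et al. (2022) proved that replicator dynamics are Turing complete. Gamarnik & Katz (2010) simulated counter machines in the Skorokhod problem using a cyclic clock. Hirota (2026) simulates them in replicator dynamics using a clock, geometrically encoded counters and summable relative errors. Our auxiliary Lemma 3.5 belongs to this line of work, and we claim no novelty for these devices. We prove it in full because we need discrete steps, inexact rates and a particular output. Its clock is a cycle of the kind studied by May & Leonard (1975).

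It is classical that weakly interacting oscillations have amplitude equations of Lotka–Volterra type (Kuznetsov, 2004). Faria & Magalhães (1995) and Choi & LeBlanc (2006) realise prescribed normal forms in delay equations by choosing the nonlinearity. In our setting the nonlinearity is fixed, and it changes with the context length whenever more weights are added.

## 3 Analysis of Iterated Forecasting Models

We first treat the affine models (Section 3.2). We then describe the dynamics which instance normalisation adds (Section 3.3), show that dynamics of this kind can compute (Section 3.4), and combine the two (Section 3.5).

### 3.1 Notation

- $L$, $T$: context length and forecast horizon.
- $\vec x_n=(x_n,\dots,x_{n+L-1})$: a context taken from the series $x_0,x_1,\dots$
- $\mu(\vec x)$, $\sigma(\vec x)$: mean and standard deviation, both with divisor $L$.
- $u\asymp v$: the ratio $u/v$ lies between two positive constants.

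An *RLinear model* is a map of the form (1). It is *rational* if $\tilde A$ and $\vec b$ are. Note that $f(c\vec x+d\mathbf 1)=cf(\vec x)+d\mathbf 1$ for $c>0$.

**Definition 3.1 (Rollout).** The **rollout** of $f:\mathbb R^L\to\mathbb R^T$ from $\vec x_0$ is the infinite series obtained by repeatedly applying $f$ to the last $L$ values and appending the result. In a **noisy rollout**, each value may be changed arbitrarily by at most 1 before it is appended.

### 3.2 Affine Models

The following standard fact serves as our point of comparison.

**Lemma 3.2 (Affine Rollouts).** *Given a rational affine model and a rational context, one can decide whether the rollout is bounded, and whether $x_n/n^4\to0$.*

*Proof.* The context evolves by a rational affine map, so $\sum x_nz^n$ is a computable rational function. Both properties require that it has no pole in the open unit disc. Given this, they hold exactly when the poles on the unit circle have order at most 1 and at most 4, respectively. These conditions on algebraic numbers are decidable. ∎

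> **Boundedness of rollouts is decidable for Linear, DLinear, FITS and NLinear.**

### 3.3 Instance Norm

Consider a context made up of a linear trend and $m$ small sinusoids. In the next theorem, $s$ is approximately the slope of the trend. The quantity $I_j$ is approximately proportional to the power of the $j$th sinusoid divided by $s^2$.

**Theorem 3.3 (Seasonal Powers).** *Let $B\in\mathbb Q^{m\times m}$, and let $\gamma\ne0$ be rational with $B_{jk}\ne-2\gamma$ for all $j,k$. There exist a rational RLinear model with $T=1$, a constant $\delta>0$, a set $\mathcal U$ of contexts, and functions $s:\mathcal U\to(0,\infty)$ and $I:\mathcal U\to[0,\infty)^m$ with the following properties, where $h=\sum_jI_j$.*

1. *In a context from $\mathcal U$, every increment between consecutive entries lies in $[s/2,2s]$.*
2. *Suppose that $\vec x\in\mathcal U$, that $h<\delta$, and that the forecast is appended with error at most $sh^2$. Then the next context lies in $\mathcal U$, and its values $I',s'$ satisfy*
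$$I_j'=I_j\big(1+(BI)_j\big)+O(h^{5/2}),\qquad \log s'=\log s+\gamma h+O(h^{3/2}).\tag{2}$$
*The implied constants depend only on the model.*
3. *Given rationals $\ell_0,\dots,\ell_m$ with $\sum_{j\ge1}e^{\ell_j}<\delta$, one can compute a rational context in $\mathcal U$ with $|\log s-\ell_0|\le1$ and $|\log I_j-\ell_j|\le1$ for all $j\geq1$.*

Up to higher-order terms, (2) is an Euler step for the Lotka–Volterra system $\dot I_j=I_j(BI)_j$.

The proof is in Appendix A. The idea is that $\sigma$ mixes two sinusoids into a third at the sum of their frequencies, which then acts back on both. The linear weights determine the complex gain at that third frequency. One complex number is enough to set the two real numbers $B_{jk}$ and $B_{kj}$.

> **One standard deviation can couple any number of seasonal components through any rational interaction matrix.**

### 3.4 Counter Machines

A **counter machine** has finitely many states and finitely many non-negative integer counters. At each step, the state and the set of zero counters determine the next state and a change of $-1$, $0$ or $1$ to each counter. A zero counter is never decreased. The machine runs forever, starting with an input $\nu$ in its first counter and zero in the others. One state is marked, and we call $\nu$ **quiet** if the marked state is visited only finitely often.

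By (2), $\log I_j$ is approximately an affine function of the running totals of $I$. The next definition keeps only this property.

**Definition 3.4 (Race).** A **race** is a list of $m$ affine **scores** $w(Y)=w^0+WY$, where $Y\in\mathbb R^m$. A **run** is a sequence $Y(n)=\sum_{i<n}I(i)$ with all $I_j(n)>0$, such that $h_n=\sum_jI_j(n)\le1$, $\sum_nh_n=\infty$, and

$$I_j(n)\le100\,e^{w_j(n)-w_k(n)}I_k(n)\quad\text{for all }j,k,n.\tag{3}$$

Here $w(n)=w(Y(n))$.

**Lemma 3.5 (Races Compute).** *For each counter machine there are a rational matrix $W$, a rational vector $p$, and a computable map $\nu\mapsto(w^0,o^0)$ with rational values, such that the following holds on every run. Write $o(n)=o^0+p\cdot Y(n)$ and $w_*(n)=|\max_jw_j(n)|$.*

- *If $\nu$ is quiet, then $o(n)+w_*(n)\le-2\log\|Y(n)\|_1$ for all large $n$.*
- *Otherwise, $\limsup_n\,(o(n)-w_*(n))=\infty$.*

The proof is in Appendix B.

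### 3.5 RLinear

**Theorem 3.6 (RLinear Rollouts).** *Fix a counter machine and a horizon $T\ge1$. There are rational RLinear models $f_1,f_2$ with horizon $T$, and for each a computable map from inputs $\nu$ to integer contexts, such that:*

**(a)** *The rollout of $f_1$ is non-decreasing. It is bounded if and only if $\nu$ is quiet.*

**(b)** *Every noisy rollout of $f_2$ satisfies $x_n/n^4\to0$ if $\nu$ is quiet, and $\limsup x_n/n^4=\infty$ otherwise.*

*Proof.* We begin with $T=1$. Take $W,p$ from Lemma 3.5, an integer $c\ge1+\max|W_{jk}|+\max|p_k|$, and $\kappa=100c$. Put $(\eta,\gamma)=(1,-\kappa)$ for (a) and $(\eta,\gamma)=(-1,3\kappa)$ for (b). Apply Theorem 3.3 to

$$B_{jk}=W_{jk}-\eta p_k-\kappa .$$

These entries lie within $\kappa/100$ of $-\kappa$, so none equals $-2\gamma$.

**The initial context.** Given $\nu$, choose an integer $\tau_0\ge\tau_*+\max|w^0_j|+|o^0|$, where $\tau_*$ is a large constant depending only on the model. Along the rollout write $I(n)=I(\vec x_n)$, $s_n=s(\vec x_n)$ and $Y(n)=\sum_{i<n}I(i)$. Define

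$$\tau_n=\tau_0+\|Y(n)\|_1,\qquad \ell_j(n)=w_j(n)-\eta\,o(n)-\kappa\tau_n .$$

Then $\ell_j(n+1)-\ell_j(n)=(BI(n))_j$ and $|\ell_j(n)+\kappa\tau_n|\le\kappa\tau_n/100$. Use Property 3 to compute a context with $\log s$ within 1 of $\gamma\tau_0$ and each $\log I_j$ within 1 of $\ell_j(0)$.

**The rollout gives a run.** We claim that for all $n$,

$$\vec x_n\in\mathcal U,\qquad|\log I_j(n)-\ell_j(n)|\le2,\qquad|\log s_n-\gamma\tau_n|\le2.\tag{4}$$

Suppose that this holds up to time $n$. For large $\tau_*$ it gives

$$e^{-1.02\kappa\tau_n}\le I_j(n)\le h_n\le e^{-0.98\kappa\tau_n}<\min(\delta,1).$$

In case (b) it also gives $s_nh_n^2\ge e^{0.96\kappa\tau_n-2}\ge1$, so the noise is admissible in Property 2.

Both $h_n^{1/2}$ and $h_n^{3/2}/I_j(n)$ are at most $e^{-\tau_n}$. By (2), each difference in (4) therefore changes by $O(h_ne^{-\tau_n})$ in the next step. Since $h_n=\tau_{n+1}-\tau_n\le1$, the changes so far sum to $O(e^{-\tau_0})$, which is less than 1. This proves (4) by induction.

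Inequality (3) follows from (4), because $e^4<100$. If $\sum h_n$ were finite then $\tau_n$ would be bounded, and so $h_n$ would be bounded below, a contradiction. Thus $Y$ is a run.

Put $\psi_n=o(n)-\eta\max_jw_j(n)$. By (4) and Property 1,

$$h_n\asymp e^{-\kappa\tau_n-\eta\psi_n},\qquad x_{n+1}-x_n\asymp e^{\gamma\tau_n}.$$

Also $|\psi_{n+1}-\psi_n|\le ch_n$. By Lemma 3.5, $\psi_n\le-2\log\|Y(n)\|_1$ eventually if $\nu$ is quiet, and $\limsup\psi_n=\infty$ otherwise.

**Case (a).** Here $x_{n+1}-x_n\asymp h_ne^{\psi_n}$. If $\nu$ is quiet, the sum of these terms converges by comparison with $\int_1^\infty y^{-2}dy$. On the other hand, the terms from time $n$ until $\tau$ has grown by 1 always sum to at least $e^{\psi_n-c}$. So the sum diverges if $\nu$ is not quiet.

**Case (b).** Here $h_ne^{\kappa\tau_n-\psi_n}\asymp1$. The exponents $\kappa\tau_n-\psi_n$ and $4\kappa\tau_n-\psi_n$ both increase by $\asymp h_n$ per step. Their exponentials therefore increase by $\asymp1$ and by $\asymp e^{3\kappa\tau_n}\asymp x_{n+1}-x_n$, respectively. Summing, for large $n$ we obtain

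$$n\asymp e^{\kappa\tau_n-\psi_n},\qquad x_n\asymp e^{4\kappa\tau_n-\psi_n}.$$

Hence $x_n/n^4\asymp e^{3\psi_n}$, which gives (b).

**Integer contexts.** Multiplying the context by a positive integer $K$ scales the rollout by $K$, and in case (b) permits errors up to $K$. We choose $K$ to clear denominators.

**Longer horizons.** Let the one-step model have context length $L$ and bias $b$. Use a context of $L$ blocks of length $T$. Let each of the $T$ outputs apply the one-step weights to the last entries of the blocks, with bias $b$. Repeat each entry of the initial context $T$ times.

Repetition does not change $\sigma$, so the new rollout is the old one with every entry repeated. With noise, the entries in a block differ by at most 2, which changes $\sigma$ by at most 2. The last entries of the blocks then form a one-step rollout with errors at most $1+2|b|$. Taking $K\ge1+2|b|$ completes the proof. ∎

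Recall that a set is $\Sigma^0_2$ if membership has the form $\exists K\,\forall n\,R$, with $R$ decidable. A $\Sigma^0_2$-complete set remains undecidable even with an oracle for the halting problem.

**Corollary 3.7 (Undecidability).** *For every $T\ge1$ there is a fixed rational RLinear model for which the set of integer contexts with bounded rollout is $\Sigma^0_2$-complete. For the same model, it is undecidable whether the rollout from an integer context ever takes a positive value.*

*Proof.* The set Fin of programs which enumerate a finite set is $\Sigma^0_2$-complete (Soare, 1987). Counter machines simulate Turing machines (Minsky, 1967). So there is one which runs program $\nu$ and visits its marked state once for each new element enumerated. Its quiet inputs are Fin, and Theorem 3.6(a) gives hardness.

Conversely, boundedness says $\exists K\,\forall n\ |x_n|\le K$. The inner condition is a decidable comparison of real algebraic numbers.

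Finally, a non-decreasing rollout from $\vec x$ is bounded exactly when, for some integer $K$, the rollout from $\vec x-K\mathbf 1$ is never positive. If the latter property were decidable then Fin would be computably enumerable, which it is not. ∎

> **No algorithm decides whether the rollout of an RLinear model is bounded, even for one fixed model.**

## 4 Discussion

| Model class | Variants | Boundedness of a rollout |
|---|---|---|
| $A\vec x+\vec b$ | Linear, DLinear, FITS | Decidable |
| $\tilde A\vec x+\vec b$ | NLinear | Decidable |
| $\tilde A\vec x+\vec b\sigma(\vec x)$ | RLinear, Linear+IN, DLinear+IN, FITS+IN | $\Sigma^0_2$-complete |

*Table 1. The three classes of Toner & Darlow (2024) under iteration. For FITS+IN we take $T$ even, so that the context length in Theorem 3.6 is even and at least $T$.*

Table 1 collects our results. Toner & Darlow regard the last two classes as approximately equal, and find that they learn nearly the same weight matrices. Iteration separates these two classes.

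**The stabilising constant.** Like the characterisation (1), Theorem 3.6(a) takes the stabilising constant $\varepsilon$ to be zero. Implementations replace $\sigma$ by $\sigma+\varepsilon$ or $\sqrt{\sigma^2+\varepsilon}$. This changes each forecast by a bounded amount, as does rounding to an integer. After rescaling the context, Theorem 3.6(b) covers both.

Some change of question is necessary when $T=1$, $b\ne0$ and $\varepsilon>0$, because then every rollout is unbounded. Indeed, $\sum_{n<N}(x_{n+L}-\tilde A\vec x_n)$ grows at least linearly in absolute value. Since the weights sum to one, this sum telescopes to a fixed linear combination of the first and last $L$ values.

**Closed form.** Our models are least-squares solutions in the sense of Toner & Darlow. Each is the unique fit to its own input–output pairs, provided the features $(\vec x,\sigma(\vec x))$ span $\mathbb R^{L+1}$. So convexity of training does not by itself restrict the behaviour of the iterated model.

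## 5 Conclusion

Instance normalisation adds one feature to a linear forecaster. That feature leaves the fitting problem linear, but under iteration it can produce arbitrary Lotka–Volterra interactions and simulate any counter machine. The usual test for divergence of a linear forecast therefore has no counterpart for these models. Limitations are discussed in Appendix C.

## Appendix A: Seasonal Powers

> **Proof Structure for Theorem 3.3.** We describe the weights by a polynomial $P$ (A.2). We compute the cubic normal form about a linear trend, and find that it depends on $P$ only through finitely many values (A.3). We solve for these values and attain them with a polynomial whose remaining roots are stable (A.4, using A.1). Finally we control the stable directions (A.5).

### A.1 Interpolation

Call a function $\Gamma$ on a subset of $\mathbb C$ *symmetric* if $\Gamma(\bar z)=\overline{\Gamma(z)}$.

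**Lemma A.1 (Stable Interpolation).** *Let $\mathcal Z\subset\mathbb Q(i)$ be a set of $r$ points on the unit circle, at mutual distances at least $\rho$, closed under conjugation, and containing $1$ but not $-1$. Let $\Gamma:\mathcal Z\to\mathbb Q(i)\setminus\{0\}$ be symmetric with $\Gamma(1)>0$. There is a constant $C(r,\rho)$ such that, whenever*
$$d\ge C(r,\rho)\big(1+\max\big|\log|\Gamma|\big|\big),$$
*some monic rational polynomial $G$ of degree $d$, with all roots in the open unit disc, equals $\Gamma$ on $\mathcal Z$.*

*Proof.* Consider factors $1+z^{-1}Q(z^{-1})$, where $Q$ is a rational polynomial of degree less than $r$ with $|Q|<1$ on the closed unit disc. These have no zeros with $|z|\ge1$. By Lagrange interpolation there is $\delta_1(r,\rho)>0$ such that any symmetric $\mathbb Q(i)$-valued data within $\delta_1$ of 1 are attained by one such factor.

The data $z^{-d}\Gamma(z)$ have a symmetric logarithm of size at most $\pi+\max|\log|\Gamma||$. So they have a symmetric $K$th root within $\delta_1/2$ of 1, for some $K=O(1+\max|\log|\Gamma||)$. Take $K-1$ copies of a close symmetric $\mathbb Q(i)$-valued approximation to this root, and let the last set of values be the exact quotient. If the approximation is close enough, all $K$ sets are within $\delta_1$ of 1.

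Let $G$ be $z^d$ times the product of the $K$ corresponding factors. This is a monic polynomial as soon as $d\ge Kr$. ∎

### A.2 The Model

Take $L$ large with $L^2-3k^2=1$ for some integer $k$. This Pell equation has infinitely many solutions, and it makes $V=(L^2-1)/12$ the square of a rational. Estimates written in terms of $L$ refer to $L\to\infty$ with $B$ and $\gamma$ fixed.

Index coordinates by $0\le j<L$, and define

$$\mathbf t=\big(j-\tfrac{L-1}2\big)_j,\qquad \mathbf c=\big(\tbinom j2\big)_j,\qquad \mathbf e_z=(z^j)_j,\qquad \mathbf u=(0,\dots,0,1).$$

With the bilinear form $\langle X,X'\rangle=\frac1L\sum X_jX'_j$ we have $\langle\mathbf t,\mathbf t\rangle=V$. Put

$$\beta(X)=\langle X,\mathbf t\rangle/V,\qquad q(X,X')=\langle X,X'\rangle-\mu(X)\mu(X')-V\beta(X)\beta(X').$$

Thus $\beta$ is the fitted slope and $q(X,X)$ is the variance after detrending. We have $q(\mathbf 1,\cdot)=q(\mathbf t,\cdot)=0$ and $\sigma(X)^2=V\beta(X)^2+q(X,X)$.

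**Frequencies.** The solutions of $z^L=i$ are $2\pi/L$ apart, and $\mathbb Q(i)$ is dense in the unit circle. We may therefore choose $\lambda_1,\dots,\lambda_m\in\mathbb Q(i)$ on the circle with

$$\lambda_j=\exp(i5^{-j})+O(1/L),\qquad\lambda_j^L=i+O(1/L).$$

For integers with $0<\sum|n_j|\le4$ we have $0<|\sum n_j5^{-j}|<1$. Hence

$$\textstyle\prod_j\lambda_j^{n_j}\text{ is bounded away from }1\quad\text{whenever }0<\sum|n_j|\le4.\tag{5}$$

Let $D(z)=\mu(\mathbf e_z)$, which equals $(z^L-1)/(L(z-1))$ for $z\ne1$. Our choice gives $|D(\lambda_j)|\asymp|D(\lambda_j\lambda_k)|\asymp1/L$.

For $z$ on the circle and bounded away from 1, we have $D(z)=O(1/L)$, and summation by parts gives $\langle\mathbf e_z,\mathbf t\rangle=O(1)$. For two such points,

$$q(\mathbf e_z,\mathbf e_{z'})=D(zz')+O(L^{-2}).\tag{6}$$

In particular, the rational number $\theta_k:=2q(\mathbf e_{\lambda_k},\mathbf e_{\bar\lambda_k})$ tends to 2.

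**Weights.** Let $g=\operatorname{sign}\gamma$ and

$$P(z)=z^L+\sum_{j<L}P_jz^j=(z-1)^2R(z),\qquad R(z)=G(z)\prod_j(z-\lambda_j)(z-\bar\lambda_j).$$

Here $G$ is a monic rational polynomial of degree $L-2m-2$ with all roots in the open unit disc, and we require $g/R(1)=\gamma$. We choose $G$ in A.4. The model is

$$f(X)=-\sum_{j<L}P_jX_j+g\,\mathcal N(X),\qquad \mathcal N=2\sqrt V\sigma-2V\beta .$$

Its linear weights sum to one, since $P(1)=0$ and $\beta(\mathbf 1)=0$. So $f$ is a rational RLinear model.

### A.3 The Normal Form

The next context is $SX+g\mathcal N(X)\mathbf u$, where $S$ is the companion matrix of $P$. As $S\mathbf 1=\mathbf 1$ and $\mathcal N$ ignores constants, we work modulo $\mathbf 1$ from now on.

In this quotient $S\mathbf t=\mathbf t$, and the eigenvalue 1 is simple. Its invariant complement $E$ is the sum of two parts: the real span of the real and imaginary parts of the eigenvectors $\mathbf e_{\lambda_j}$, and a stable subspace $E_{\rm st}$ belonging to the roots of $G$.

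Direct calculation gives $(z-S)\mathbf e_z=P(z)\mathbf u$. Also $\mathbf e_z=(z-1)\mathbf t+(z-1)^2\mathbf c+O(|z-1|^3)$ in the quotient. Taking residues of $(z-S)^{-1}\mathbf u$ shows that $\mathbf u=\mathbf t/R(1)+\mathbf u_E$ with $\mathbf u_E\in E$, and that the $\mathbf e_{\lambda_j}$-coordinate of $\mathbf u_E$ is $1/P'(\lambda_j)$. Writing $H=g/P$, we obtain

$$g(z-S|_E)^{-1}\mathbf u_E\equiv H(z)\mathbf e_z,\qquad g(1-S|_E)^{-1}\mathbf u_E\equiv\gamma\mathbf c\pmod{\mathbf t}.\tag{7}$$

The first identity holds when $P(z)\ne0$, and the second is its limit as $z\to1$.

Write a context as $X=\tilde s(\mathbf t+y)$, with $\tilde s>0$ and $y\in E$ small. Expanding the square root gives $\mathcal N(X)=\tilde s\varphi$, where $\varphi=q(y,y)(1-\beta(y))+O(|y|^4)$. One step then gives $\tilde s'=\tilde s(1+\gamma\varphi)$ and $y'=F(y)$, where

$$\begin{aligned}F(y)&=\frac{Sy+g\varphi\mathbf u_E}{1+\gamma\varphi}\\&=Sy+g\,q(y,y)\mathbf u_E-q(y,y)\big(g\beta(y)\mathbf u_E+\gamma Sy\big)+O(|y|^4).\end{aligned}$$

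For $\zeta\in\mathbb C^m$ let $\Lambda\zeta=(\lambda_j\zeta_j)_j$ and $\Psi_1(\zeta)=\sum_j(\zeta_j\mathbf e_{\lambda_j}+\bar\zeta_j\mathbf e_{\bar\lambda_j})$. We seek an $E$-valued map $\Psi=\Psi_1+\Psi_2+\Psi_3$, with $\Psi_d$ homogeneous of degree $d$ in $\zeta,\bar\zeta$, and complex numbers $C_{jk}$, such that

$$F(\Psi(\zeta))=\Psi(\Theta(\zeta))+O(|\zeta|^4),\qquad\Theta(\zeta)_j=\lambda_j\zeta_j\Big(1+\sum_kC_{jk}|\zeta_k|^2\Big).\tag{8}$$

The terms of degree two and three in (8) are

$$\Psi_2\circ\Lambda-S\Psi_2=g\,q(\Psi_1,\Psi_1)\mathbf u_E,$$

$$\Psi_3\circ\Lambda-S\Psi_3+\Psi_1\circ(\Theta-\Lambda)=g\,\mathcal K\,\mathbf u_E-\gamma\,q(\Psi_1,\Psi_1)S\Psi_1,$$

where $\mathcal K=2q(\Psi_1,\Psi_2)-q(\Psi_1,\Psi_1)\beta(\Psi_1)$.

Under $\Lambda$, each monomial is multiplied by some $z$ on the unit circle. Its coefficient in $\Psi$ is found by inverting $z-S|_E$. By (5), this is possible except for the monomials $\zeta_j|\zeta_k|^2$ and their conjugates.

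For $\zeta_j|\zeta_k|^2$, the only obstruction is the $\mathbf e_{\lambda_j}$-coordinate of the equation. It vanishes when

$$C_{jk}=r_j\mathcal K_{jk}-\gamma\theta_k,\qquad r_j=\frac g{\lambda_jP'(\lambda_j)},\tag{9}$$

where $\mathcal K_{jk}$ is the coefficient of $\zeta_j|\zeta_k|^2$ in $\mathcal K$. We set the undetermined coordinates of $\Psi_3$ to zero. Then $\Psi$ is real-valued and has coefficients in $\mathbb Q(i)$.

Since $q$ ignores $\mathbf t$, we can evaluate $\mathcal K_{jk}$ using (7). We separate the term which pairs $\bar\zeta_k$ in $\Psi_1$ with $\zeta_j\zeta_k$ in $\Psi_2$:

$$\mathcal K_{jk}=2(2-\delta_{jk})\,q(\mathbf e_{\lambda_j},\mathbf e_{\lambda_k})\,H(\lambda_j\lambda_k)\,q(\mathbf e_{\bar\lambda_k},\mathbf e_{\lambda_j\lambda_k})+U_{jk}.\tag{10}$$

Here $\delta_{jk}$ is the Kronecker delta, and

$$\begin{aligned}U_{jk}={}&2\gamma\theta_k\,q(\mathbf e_{\lambda_j},\mathbf c)\\&+4(1-\delta_{jk})H(\lambda_j\bar\lambda_k)\,q(\mathbf e_{\lambda_j},\mathbf e_{\bar\lambda_k})\,q(\mathbf e_{\lambda_k},\mathbf e_{\lambda_j\bar\lambda_k})\\&-\big[\text{coefficient of }\zeta_j|\zeta_k|^2\text{ in }q(\Psi_1,\Psi_1)\beta(\Psi_1)\big].\end{aligned}$$

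The middle term is absent when $j=k$.

### A.4 Choosing the Weights

We prescribe

$$g/R(1)=\gamma,\qquad H(\lambda_j\bar\lambda_k)=1\ \ (j\ne k),\qquad r_j=L^{-4}\lambda_j/D(\lambda_j).$$

This fixes $U_{jk}\in\mathbb Q(i)$. The entries of $\mathbf c$ are at most $L^2$ and those of the vectors $\mathbf e_z$ involved have modulus 1, so $U_{jk}=O(L^2)$. As $|r_j|\asymp L^{-3}$, we get $r_jU_{jk}\to0$.

It remains to prescribe $H(\lambda_j\lambda_k)$, or equivalently

$$Z_{jk}=Z_{kj}=2(2-\delta_{jk})L^{-4}q(\mathbf e_{\lambda_j},\mathbf e_{\lambda_k})H(\lambda_j\lambda_k).$$

We want

$$2\operatorname{Re}C_{jk}=\theta_kB_{jk}.\tag{11}$$

By (9) and (10), this is the equation

$$\operatorname{Re}(\rho_{jk}Z_{jk})=\theta_k\big(\tfrac12B_{jk}+\gamma\big)-\operatorname{Re}(r_jU_{jk}),\qquad\rho_{jk}=\frac{\lambda_j\,q(\mathbf e_{\bar\lambda_k},\mathbf e_{\lambda_j\lambda_k})}{D(\lambda_j)}.$$

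By (6), $\rho_{jk}=\lambda_j+O(1/L)$. The right-hand side of the equation tends to $B_{jk}+2\gamma\ne0$.

For $j<k$, the equations indexed by $(j,k)$ and $(k,j)$ are two real linear equations for one complex unknown. Their determinant is $\pm\operatorname{Im}(\lambda_j\bar\lambda_k)+O(1/L)$, which is bounded away from zero. For $j=k$ we take $\rho_{jj}Z_{jj}$ to be real. In both cases the solution lies in $\mathbb Q(i)$ and has $|Z_{jk}|\asymp1$. By (6), this corresponds to $|H(\lambda_j\lambda_k)|\asymp L^5$.

We have now prescribed non-zero values of $G$ at the points $1$, $\lambda_j$, $\lambda_j\lambda_k$ and $\lambda_j\bar\lambda_k$, and by symmetry at their conjugates. By (5), these points are distinct apart from the trivial identities, and uniformly separated. None is $-1$. The value at 1 is positive, and all the values have moduli between $L^{-6}$ and $L^6$.

Lemma A.1 therefore needs degree only $O(\log L)$, while $L-2m-2$ is available. For large $L$ it supplies $G$, and (11) holds exactly. We now fix this $L$ and this model.

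### A.5 Proof of Theorem 3.3

Choose a norm on $E_{\rm st}$ in which $S$ is a strict contraction. The map $(\zeta,v)\mapsto\Psi(\zeta)+v$ is a local diffeomorphism from $\mathbb C^m\times E_{\rm st}$ to $E$ at the origin. For a small $\delta_0>0$, let $\mathcal U$ consist of the contexts

$$X=\tilde s\big(\mathbf t+\Psi(\zeta)+v\big)\pmod{\mathbf 1},\qquad\tilde s>0,\quad|\zeta|<\delta_0,\quad|v|\le|\zeta|^3 .$$

Define $I_j=\theta_j|\zeta_j|^2$, so that $h\asymp|\zeta|^2$.

Every monomial of $q(\Psi_1,\Psi_1)-h$ has a multiplier $z\ne1$. Dividing each by $1-z$ gives a real quadratic polynomial $\chi$ with

$$q(\Psi_1,\Psi_1)=h+\chi-\chi\circ\Lambda .$$

Define $s=\tilde s\,e^{\gamma\chi(\zeta)}$.

**Property 1.** The increments of $X$ are $s(1+O(|\zeta|))$, and $\delta_0$ is small.

**Property 2.** An error of at most $sh^2$ changes $\varphi$ by $O(|\zeta|^4)$. By (8) and the bound on $v$,

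$$y'=\Psi(\Theta(\zeta))+Sv+O(|\zeta|^4).$$

The inverse of our diffeomorphism is Lipschitz. Hence $\zeta'=\Theta(\zeta)+O(|\zeta|^4)$ and $v'=Sv+O(|\zeta|^4)$. Since $S$ contracts $v$ and $|\zeta'|^3=|\zeta|^3+O(|\zeta|^5)$, the next context lies in $\mathcal U$ when $\delta$ is small.

Taking the squared modulus of $\zeta'_j$ and using (11) gives the first part of (2). For the second part,

$$\log s'-\log s=\gamma\,q(\Psi_1,\Psi_1)+\gamma(\chi\circ\Lambda-\chi)+O(|\zeta|^3)=\gamma h+O(h^{3/2}).$$

**Property 3.** Take $v=0$, and take rational approximations $\tilde s$ to $e^{\ell_0}$ and $\zeta_j$ to $(e^{\ell_j}/\theta_j)^{1/2}$. Since $\Psi$ is real-valued with coefficients in $\mathbb Q(i)$, the resulting class modulo $\mathbf 1$ has a computable rational representative. ∎

## Appendix B: Races

In this appendix we prove Lemma 3.5. We call the indices of a race *species*, and the increase of $Y_j$ over a period the *gain* of species $j$. Implied constants depend only on the machine, and not on the input or the run.

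### B.1 The Program

An *instruction* has the form $r\leftarrow\max(r,\phi)$ or $r\leftarrow\min(r,\phi)$. Here $r$ is a real register and $\phi$ is a rational linear form in the other registers. The two in succession assign $r\leftarrow\phi$. Using scratch registers, each assigned before it is read, a finite list of instructions can evaluate any expression built from rational linear forms, max and min.

Let $U=2^\nu U_0$, where $U_0$ is a large integer, and let $u_t=4^tU^2$. The ideal encoding of step $t$ of the machine is as follows.

- A register $u$ holds $u_t$.
- For each state $i$, a register $z_i$ holds $u_t$ if the machine is in state $i$, and 0 otherwise.
- For each counter, a register $v$ holds $2^{-j}u_t$, where $j$ is the counter's value. Since $j\le\nu+t$, this is at least $2^tU$.

Call the registers *valid* if $u$ and the counter registers are within 1% of their ideal values, and the state registers are within $u_t/100$ of theirs. Define

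$$\operatorname{rd}(z)=\min\big(u,\max(0,5z-3u)\big).$$

On valid registers, $\operatorname{rd}(z_i)$ and $\operatorname{rd}(v)$ are exact bits in $\{0,u\}$. They indicate the current state and the zero counters. Using min, max and $z\mapsto u-z$, we compute exact bits $\mathrm{next}_i$ for the next state, and bits $\mathrm{inc}$ and $\mathrm{dec}$ for each counter.

One *pass* of our program makes the simultaneous assignments

$$u\leftarrow4u,\qquad z_i\leftarrow4\,\mathrm{next}_i,\qquad r_{\rm out}\leftarrow2\operatorname{rd}(z_{\rm marked})-u,$$

$$v\leftarrow4v-2\min(v,2\,\mathrm{inc})+4\min(v,2\,\mathrm{dec}).$$

On valid registers this multiplies each $v$ by exactly 2, 4 or 8, as required. Let the program have $N/2$ instructions, with $N\ge4$. We start from the ideal encoding of step 0, with all other registers zero.

### B.2 The Clock

We introduce $N$ clock species, indexed modulo $N$. Put $a_\ell=2^\ell U^3$ and $J=2^{N-2}$. Let $c_k$ be the total gain of species $k$ plus an initial value. The initial values are $c_0=a_{-1}$, and $c_j=a_j$ for $-N<j<0$. The scores are

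$$w_k=c_{k-1}-Jc_{k+1}.$$

Stage 0 starts at time 0. Stage $\ell$ ends, and stage $\ell+1$ starts, at the first later time at which $c_{\ell+1}\ge a_\ell$.

**Lemma B.1 (Clock).** *For large $U_0$, the following hold in every stage $\ell$ which is reached.*

1. *Each clock species other than $\ell$ and $\ell+1$ gains at most $e^{-a_\ell/3}$.*
2. *Species $\ell$ and $\ell+1$ each gain at most $2a_\ell$. If the stage ends, species $\ell+1$ has gained at least 1.*
3. *The largest clock score has absolute value $O(\ell+1)$.*

*Proof.* Let $\omega_\ell$ be the value of $w_\ell$ at the start of stage $\ell$, so that $\omega_0=0$. Let $\alpha_\ell$ be the value of $c_\ell$ at the end of that stage, with $\alpha_j=a_j$ for $j<0$. We prove the lemma by induction, together with the following relations for each stage which ends:

$$\omega_{\ell+1}=\omega_\ell+O(1),\qquad\alpha_\ell=J\alpha_{\ell+2-N}+\omega_{\ell+1}+O(1).\tag{12}$$

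The constants in (12) will depend only on $N$.

Applied to earlier stages, (12) gives $\omega_\ell=O(\ell+1)$. Dividing its second relation by the corresponding power of 2 and summing gives $\alpha_j=a_j+O(2^j)$ for $j<\ell$. With Part 1 for earlier stages, it follows that stage $\ell$ starts with

$$c_\ell=a_\ell/2+O(1),\qquad c_j=\alpha_j+O(1)=a_j+O(2^\ell)\quad(\ell-N<j<\ell).$$

We follow the stage until it ends, or until the clock species other than $\ell,\ell+1$ have together gained more than 1. Let $d$ be $w_{\ell+1}-w_\ell$, computed with those other species frozen at the start of the stage. This differs from the true value by $O(1)$. It starts at $-a_\ell/2+O(2^\ell)<0$, and increases in each step by $I_\ell+JI_{\ell+1}\le J$.

While $d<0$, inequality (3) gives $I_{\ell+1}=O(e^dI_\ell)$. Comparison with $\int_{-\infty}^Je^x\,dx$ shows that species $\ell+1$ gains $O(1)$ during these steps. In the same way, species $\ell$ gains $O(1)$ during the steps with $d\ge0$.

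Thus $w_\ell=\omega_\ell+O(1)$ until $d$ crosses zero, and $w_{\ell+1}=\omega_\ell+O(1)$ from then on. At all times,

$$\max(w_\ell,w_{\ell+1})=\omega_\ell+O(1).$$

It follows that $c_\ell=w_{\ell+1}+Jc_{\ell+2}\le a_\ell+O(2^\ell)$. Also $c_{\ell+1}\le a_\ell+1$. This proves the upper bounds in Part 2.

For any other clock species $k$ we have $c_{k-1}\le a_\ell+O(2^\ell)$ and $c_{k+1}\ge a_{\ell+3-N}-O(2^\ell)$. Hence $w_k\le-a_\ell+O(2^\ell)$, which proves Part 3. For large $U_0$, inequality (3) now gives $I_k\le e^{-a_\ell/2}(I_\ell+I_{\ell+1})$. So species $k$ gains at most $4a_\ell e^{-a_\ell/2}\le e^{-a_\ell/3}$. In particular the other species never gain 1 in total, and our estimates hold throughout the stage.

For the stage to end, species $\ell+1$ must gain more than $a_\ell/2$. This can happen only after $d$ crosses zero, which gives the first relation in (12). The second is the definition of $w_{\ell+1}$, evaluated at the end of the stage. ∎

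### B.3 The Workers

Attach the instructions, in order, to the odd clock species $k=1,3,\dots,N-1$. Each instruction receives one further species, its *worker*.

For $r\leftarrow\max(r,\phi)$, the worker's gain is added to $r$ and we put $\Delta=\phi-r$. For $r\leftarrow\min(r,\phi)$, its gain is subtracted from $r$ and we put $\Delta=r-\phi$. In both cases its score is $w_k+\Delta$.

All registers and scores are now affine functions of $Y$. The input $\nu$ enters only through their constant terms.

A *slot* consists of stages $\ell$ and $\ell+1$, with $\ell$ even. By Lemma B.1, the odd species $k=\ell+1$ gains at most $6a_\ell$ in the slot, and at least 1 if the slot ends. Every other odd clock species gains at most $2e^{-a_\ell/3}$.

**Lemma B.2 (One Instruction).** *There is $\delta_2>0$ such that the following holds for large $U_0$. Suppose that all registers have absolute value at most $\delta_2a_\ell$ at the start of a slot. Then the slot ends, and it executes the instruction attached to $k$ with error $O(\log a_\ell)$ in each register. During the slot, each register stays within $O(1)$ of the interval between its initial and final values.*

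*Proof.* We follow the slot until it ends, or until the other workers have together gained more than 1. Let $\Delta_0$ be the initial value of $\Delta$ for the worker attached to $k$. Let $\hat\Delta$ be $\Delta_0$ minus that worker's gain, so that $\Delta=\hat\Delta+O(1)$.

Applying (3) in both directions, the worker's increment $I\le1$ satisfies $I\asymp e^{\hat\Delta}I_k$. So $e^{-\hat\Delta}$ increases by $e^{-\hat\Delta}(e^I-1)\asymp I_k$ in each step. Therefore

$$e^{-\hat\Delta}-e^{-\Delta_0}\asymp\text{gain of species }k .$$

The worker's gain is thus at most $\max(\Delta_0,0)+O(\log a_\ell)$ throughout. If the slot ends, the gain equals $\max(\Delta_0,0)+O(\log a_\ell)$. The exact instruction would move the register by $\max(\Delta_0,0)$.

For small $\delta_2$ and large $U_0$, it follows that every worker has $\Delta\le a_\ell/6$ throughout. By (3), each other worker gains at most $200e^{-a_\ell/6}$. So they never gain 1 in total, and the estimates hold for the whole slot. The last claim follows because the remaining worker moves its register monotonically.

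Finally, all gains in the slot are bounded. Since $\sum h_n=\infty$, the slot ends. ∎

### B.4 Proof of Lemma 3.5

We show by induction that the registers are valid at the start of every pass. Pass $t$ occupies the stages $Nt\le\ell<N(t+1)$, in which $a_\ell\ge Uu_t$ and $\log a_\ell=O(t+\log U)$.

If the passes so far began with valid registers, then all registers are $O(u_t)$ during pass $t$. The constant is uniform in $t$, because the scratch and output registers are overwritten in each pass. So Lemma B.2 applies to each slot in turn.

Instructions are Lipschitz maps. Hence the pass is executed with error $O(t+\log U)$. The exact pass resets the state registers and preserves the relative errors of $u$ and the counter registers. All relative errors are therefore bounded by

$$\sum_{t\ge0}O\Big(\frac{t+\log U}{2^tU}\Big)=O\Big(\frac{\log U}U\Big).$$

This is below 1% for large $U_0$, which completes the induction.

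During pass $t$, Lemma B.1(3) and the bound on the registers give $w_*\le Cu_t$ for some integer $C$. The bounds on the gains give $\log\|Y\|_1\le O(t+\log U)$. We define

$$o=5(C+1)\,r_{\rm out}.$$

Suppose that steps $t-1$ and $t$ of the machine are both unmarked. Then $r_{\rm out}$ moves from about $-u_t/4$ to about $-u_t$ during pass $t$, and stays below $-u_t/5$. Hence $o+w_*\le-u_t$, which is at most $-2\log\|Y\|_1$ for large $t$. This proves the claim for quiet inputs.

If step $t$ is marked, then $r_{\rm out}\ge u_t/2$ at the end of pass $t$, and so $o-w_*\ge u_t$. This proves the claim for all other inputs. ∎

## Appendix C: Limitations and Future Work

Our results concern the model class. The weights are specially constructed and must be exact, and we make no claim that models trained on benchmark data behave in this way. The simulation is also slow, taking a number of forecasts doubly exponential in the number of machine steps. Theorem 3.6(b) permits rounding to integers, but those integers must be allowed to grow.

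The context length is finite but very large, and we have not estimated it. The smallest context length at which boundedness becomes undecidable remains to be determined.

Finally, our question takes the context as its input. We leave open whether one can decide, given the model alone, that its rollouts are bounded from every context.
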